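# Pure and Mixed Saddle Points in Minimax Dirichlet Control of Parabolic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimax problem of Mordukhovich and Zhang for a linear parabolic equation with smooth coefficients in a smooth domain of $\mathbf R^N$. Bounded controls act in the Dirichlet condition, bounded disturbances act in the whole domain, and the state constraints are inactive. The known existence theorem for saddle points requires a cost integrand that is linear in the state. We prove its converse for $C^2$ integrands: unless the integrand is affine on the reachable states, some linear running costs leave the game without a saddle point. For the quadratic tracking cost we then determine how much randomization is needed. Mixtures of $n$ disturbances approach the minimax value to within $O(n^{-2-5/(N+1)})$. For every system of our class, one fixed target and one linear running cost make this order exact for all $n$.

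**Keywords:** Parabolic equations, Dirichlet boundary controls, saddle points, mixed strategies, supermodularity, scenario approximations, lower bounds.

## 1 Introduction

Our subject is the open-loop game between a Dirichlet boundary control and a distributed disturbance studied by Mordukhovich and Zhang [13]. Their approximation procedures and optimality conditions all start from a *saddle point* of an integral functional. They obtain one when the state integrand $g$ is linear in the state [13, Theorem 3.6]. They also remark that mixed or relaxed strategies make linearity unnecessary [13, Remark 3.7].

Linearity is a strong restriction, since it decouples the two players and excludes tracking costs. We ask whether it can be weakened, and how many disturbances must be mixed when it is dropped. We answer both questions for smooth systems in which the disturbance acts everywhere and the state constraints are inactive.

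The first result is that, among $C^2$ integrands, linearity *cannot be weakened for any such system*. Saddle points exist for all linear running costs only if $g$ is affine on the reachable states. The second result concerns $g=(y-y_d)^2$. If $V$ is the minimax value and $V_n$ is the best lower bound for it obtainable from $n$ disturbances, then
$$V-V_n\le Cn^{-2-5/(N+1)}.$$
For every system we construct a single problem in which the reverse inequality holds, with another constant, for all $n$.

Section 2 fixes the setting and lists the parabolic estimates that we use.

Section 3 contains the converse to the existence theorem. Saddle points for tracking costs are known to exist when the disturbance is penalized heavily enough; see Bewley, Temam and Ziane [3] and Hernández-Santamaría and Peralta [8]. In linear-quadratic games with unconstrained controls, convexity-concavity is necessary; see Sun and Yong [17]. With bounded controls it is not, since any continuous payoff $F_1(u)+F_2(w)$ on compact sets has a saddle point. Our proof therefore has to detect the interaction of the players. The closest results in spirit are those of Pighin [15] and Christof and Hafemeyer [5], who derive nonuniqueness of minimizers from nonaffinity of the control-to-state map.

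Section 4 gives the upper estimate. Bohnenblust, Karlin and Shapley [4] showed that $m+1$ atoms suffice in convex games with an $m$-dimensional minimizing variable. In our infinite-dimensional problem, random sampling as in Althöfer [2] gives $O(n^{-1})$. We improve on this in two ways.

First, the worst disturbances are totally ordered. The link between supermodularity and nested worst cases is classical; see Topkis [18], Lovász [12], and Agrawal et al. [1]. Mukherjee and Panda [14] recently derived such a structure from the maximum principle for distributionally robust elliptic problems with finitely many load parameters, where the chains are finite. Second, the adjoint states that the controller can generate are well approximated on meshes graded toward the boundary, as in Khoromskij and Melenk [9].

Section 5 contains the matching lower estimate. Games with a unique optimal strategy of infinite support go back to Glicksberg and Gross [7]. Here the payoff is dictated by the equation, and we need a quantitative bound against arbitrary disturbances. We use a continuous version of Edmonds' greedy vector [6] to make a multiscale chain of disturbances optimal. We then show that oscillating boundary controls exploit every finite mixture. We know of no earlier converse theorem or sharp rate for this game.

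## 2 Problem Formulation and Preliminaries

Let $Q:=(0,T)\times\Omega$, $\Gamma:=\partial\Omega$, $\Sigma:=(0,T)\times\Gamma$, and write $z=(t,x)$. Consider the system
$$y_t+Ay=w+f\ \text{ in }Q,\qquad y(0)=y_0,\qquad y=u\ \text{ on }\Sigma, \tag{2.1}$$
with admissible sets
$$U_{ad}:=\{u\mid\mu\le u\le\nu\text{ a.e.}\},\qquad W_{ad}:=\{w\mid c\le w\le d\text{ a.e.}\},$$
where $\mu<\nu$ and $c<d$. In the weak $L^2$ topologies these sets are compact and metrizable. The control $u$ minimizes, and the disturbance $w$ maximizes,
$$J(u,w):=\int_Q g(z,y)+\int_Q\varphi(z,w)+\int_\Sigma h(z,u). \tag{2.2}$$
Our standing hypotheses are as follows.

**(H1)** $\Omega\subset\mathbf R^N$, $N\ge1$, is bounded, connected and of class $C^\infty$. The operator $A=-\sum\partial_i(a_{ij}\partial_j)+a_0$ is symmetric and uniformly elliptic, with coefficients in $C^\infty(\bar\Omega)$ and $a_0\ge0$.

**(H2)** $f\in L^\infty(Q)$ and $y_0\in L^\infty(\Omega)\cap H^2(\Omega)\cap H_0^1(\Omega)$.

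**(H3)** $g$ is measurable in $z$ and $C^2$ in $y$. The functions $g,g_y,g_{yy}$ are bounded for bounded $y$.

**(H4)** $\varphi$ and $h$ are Carathéodory functions, integrably bounded on $[c,d]$ and $[\mu,\nu]$. The function $\varphi$ is concave in $w$, and $h$ is convex in $u$.

All admissible states are uniformly bounded. Hence this is problem (P) of [13] with $B=I$ and with state bounds so wide that they are never active. In particular, the qualification conditions (CQ1) and (CQ2) of [13] hold.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, and $\rho(x):=\operatorname{dist}(x,\Gamma)$. Positive constants $C$ may change from line to line. The state is
$$y=y^0+\mathcal Lu+\mathcal Sw,$$
where $y^0$ corresponds to $u=0$, $w=0$. We use the following standard facts; see [10, 11].

**(F1)** The operators $\mathcal L:L^2(\Sigma)\to L^2(Q)$ and $\mathcal S:L^2(Q)\to L^2(Q)$ are compact and order preserving. One has $\|\mathcal Lu\|_\infty\le\|u\|_\infty$ and $\mathcal L1>0$ in $Q$. Both $\mathcal S$ and $\mathcal S^*$ map $L^r$ boundedly into $L^s$ if $0\le1/r-1/s<2/(N+2)$.

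**(F2)** The function $p=\mathcal S^*v$ solves $-p_t+Ap=v$, $p(T)=0$, $p|_\Sigma=0$, and $\|p\|_{H^{2,1}(Q)}\le C\|v\|$. Hence $\mathcal S^*$ is injective and $\mathcal S$ has dense range. Since Sobolev derivatives vanish a.e. on level sets, $v=0$ a.e. on $\{p=0\}$.

**(F3)** If $G$ is the Dirichlet heat kernel of $A$, then $\mathcal S^*\mathcal S$ has the positive symmetric kernel
$$\mathcal K(z,z')=\int_{\max(t,t')}^TG(2\tau-t-t',x,x')\,d\tau.$$
By Hopf's lemma, $G(\tau,x,x')\ge\rho(x)/C$ for $\tau\in[T/2,2T]$ and $x'$ in a fixed compact subset of $\Omega$. For such $x'$ and $t,t'\le T/2$, this gives $\mathcal K(z,z')\ge\rho(x)/C$.

**(F4)** Let $y$ be a smooth bounded solution of $y_t+Ay=0$ in $(-\infty,T]\times\bar\Omega$. The rescaled Schauder estimates give
$$|\partial_t^jy(t,x)|\le C_j\rho(x)^{-2j}\|y\|_\infty. \tag{2.3}$$
Suppose further that $\xi\in\Gamma$, $r$ is small, and $y$ equals a constant $\sigma$ on $[t-r^2/2,t]\times(\Gamma\cap B_r(\xi))$. Then
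$$|y(t,x)-\sigma|\le Cr^{-1}\rho(x)\|y\|_\infty\quad\text{for }x\in\Omega\cap B_{r/4}(\xi). \tag{2.4}$$
The time-reversed statements hold for the backward equation.

## 3 Converse to the Existence Theorem

For a bounded function $F$ put
$$\operatorname{gap}(F;U,W):=\inf_U\sup_WF-\sup_W\inf_UF.$$
The gap is zero if there is a saddle point. A *box* is a nonempty set of functions defined by measurable lower and upper bounds. We first show that linear running costs can confine the players to arbitrary boxes.

**3.1. Lemma.** *Let $F$ be weakly continuous on $U_{ad}\times W_{ad}$, and write $\ell(u,w)=\int_\Sigma\gamma u+\int_Q\beta w$. Suppose that $\operatorname{gap}(F+\ell;U_{ad},W_{ad})=0$ for all $\beta,\gamma\in C_0^\infty$. Then $\operatorname{gap}(F+\ell;U,W)=0$ for all $\beta,\gamma\in L^1$ and all boxes $U\subset U_{ad}$, $W\subset W_{ad}$.*

**Proof.** The gap is continuous under uniform convergence, so the hypothesis extends to $\beta,\gamma\in L^1$. We may therefore absorb $\ell$ into $F$.

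First let $W$ be a *face*, defined by $w=c$ on $P^-$ and $w=d$ on $P^+$ for disjoint measurable sets $P^\pm$. Let $U$ be a face as well. The $L^1$ distance from $w\in W_{ad}$ to $W$ is the affine function
$$\ell_W(w)=\int_{P^-}(w-c)+\int_{P^+}(d-w).$$
Define $\ell_U$ in the same way. Given $\varepsilon>0$, uniform continuity provides $k$ such that
$$|F(u,w)-F(u',w')|\le\varepsilon+k\|u-u'\|_1+k\|w-w'\|_1.$$
Hence the upper and lower values of $F+k\ell_U-k\ell_W$ on $U_{ad}\times W_{ad}$ are within $\varepsilon$ of those of $F$ on $U\times W$. This proves the claim for faces.

Now let $W=\{c'\le w\le d'\}$. The measure is nonatomic, so there are disjoint sets $P_k^\pm$ with
$$1_{P_k^-}\to\frac{d-d'}{d-c},\qquad 1_{P_k^+}\to\frac{c'-c}{d-c}\quad\text{weakly}^*.$$
The least and greatest elements $c_k,d_k$ of the corresponding face $W_k$ tend weakly to $c',d'$. Thus weak limits of elements of $W_k$ lie in $W$. Conversely, each element $c'+\vartheta(d'-c')$ of $W$, with measurable $0\le\vartheta\le1$, is the limit of $c_k+\vartheta(d_k-c_k)\in W_k$.

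So $W_k\to W$ in the Hausdorff metric associated with the weak topology. Approximating $U$ likewise and using the uniform continuity of $F$ completes the proof. □

The next lemma lets us choose a box on which all the worst disturbances are visible to the controller.

**3.2. Lemma.** *Let $K$ be a compact self-adjoint operator on $L^2(Q)$ whose largest eigenvalue $\lambda$ is positive and has eigenspace $Z\subset L^\infty(Q)$. Let $e\in Z$ and $p\in L^2(Q)$ satisfy $pe\not\equiv0$. Then there is a bounded $\omega\ge0$ such that every maximizer of $\langle Kw,w\rangle$ on $\{|w|\le\omega\}$ satisfies $\langle p,w\rangle\ne0$.*

**Proof.** We first check that $Z_0:=\{\zeta\in Z\mid|\zeta|=|e|\}$ is finite. For distinct $\zeta,\zeta'\in Z_0$ one has $|\zeta-\zeta'|=2|e|1_E$ with $E\subset\{e\ne0\}$. Equivalence of the $L^1$ and $L^\infty$ norms on $Z$ bounds $|E|$ from below, and hence also $\int_E|e|$. Thus $Z_0$ is a bounded, uniformly separated subset of a finite-dimensional space.

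Consequently there is $\chi$ with $|\chi|\le1$ and $\langle p,\chi\zeta\rangle\ne0$ for all $\zeta\in Z_0$. Put $\omega_s:=|e|(1+s\chi)$ for $0<s<1/2$. Suppose that each box $\{|w|\le\omega_s\}$ has a maximizer $w_s$ orthogonal to $p$.

Write $\langle Kw,w\rangle=\lambda\|w\|^2-\langle(\lambda-K)w,w\rangle$ and compare $w_s$ with $e(1+s\chi)$. The spectral gap below $\lambda$ yields
$$\int_Q(\omega_s^2-w_s^2)+\operatorname{dist}(w_s,Z)^2\le Cs^2. \tag{3.1}$$
Along a sequence $s\to0$ we therefore have $w_s\to\zeta\in Z_0$ strongly, with $\langle p,\zeta\rangle=0$.

Let $v_s:=\zeta(1+s\chi)-w_s$ and $\tau_s:=\|v_s\|$, so that $\tau_s\to0$. Then
$$\langle p,v_s\rangle=s\langle p,\chi\zeta\rangle,\qquad\operatorname{dist}(v_s,Z)\le Cs. \tag{3.2}$$
In particular, $s\le C\tau_s$. Since $\omega_s^2-w_s^2=2\omega_s|v_s|-v_s^2$, estimate (3.1) gives $\int_Q|e||v_s|\le C\tau_s^2$. Also $v_s=0$ where $e=0$. Hence the unit vectors $v_s/\tau_s$ tend weakly to zero.

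The first relation in (3.2) now gives $s/\tau_s\to0$, and the second gives $\operatorname{dist}(v_s/\tau_s,Z)\to0$. As $\dim Z<\infty$, these unit vectors tend strongly to zero, which is impossible. □

Let $y_-$ and $y_+$ be the states generated by the constant pairs $(\mu,c)$ and $(\nu,d)$. By (F1), every admissible state lies between them.

**3.3. Theorem.** *Under* (H1)–(H3) *the following are equivalent:*

(a) *$g(z,\cdot)$ is affine on $[y_-(z),y_+(z)]$ for a.e. $z\in Q$;*

(b) *$J$ has a saddle point for all $\varphi,h$ satisfying* (H4);

(c) *$J$ has a saddle point for all $\varphi=\beta w$, $h=\gamma u$ with $\beta\in C_0^\infty(Q)$, $\gamma\in C_0^\infty(\Sigma)$.*

**Proof.** The implication (a)⇒(b) is [13, Theorem 3.6]. Indeed, under (a) the functional $J$ is the sum of a weakly lower semicontinuous function of $u$ and a weakly upper semicontinuous function of $w$. Clearly (b)⇒(c).

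Suppose that (c) holds and (a) fails. For some rational $s\in(0,1)$, the state $\hat y=y_-+s(y_+-y_-)$ satisfies $q:=g_{yy}(\cdot,\hat y)\not\equiv0$. This state is generated by constants $\hat u\in(\mu,\nu)$ and $\hat w\in(c,d)$.

The functional $F(u,w):=\int_Qg(z,y)$ is weakly continuous by (F1). By dominated convergence, as $\varepsilon\to0$,
$$2\varepsilon^{-2}\big[F(\hat u+\varepsilon u,\hat w+\varepsilon w)-F(\hat u,\hat w)-\varepsilon\langle g_y(\cdot,\hat y),\mathcal Lu+\mathcal Sw\rangle\big]$$
tends to
$$F_0(u,w):=\int_Qq(\mathcal Lu+\mathcal Sw)^2$$
uniformly on bounded subsets of $L^\infty$. Lemma 3.1 shows that $F_0$ has zero gap on every pair of uniformly bounded boxes. We distinguish two cases.

*Case 1: $q\le0$ a.e.* Take $U=\{|u|\le1\}$ and $W=\{|w|\le\eta\}$. The number $M:=\min_U\int_Qq(\mathcal Lu)^2$ is negative because $\mathcal L1>0$. Using a minimizer and its negative, we see that the lower value of $F_0$ is at most $M+C\eta^2$. The upper value is at least
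$$\min_U\Big(\int_Qq(\mathcal Lu)^2+2\eta\|\mathcal S^*(q\mathcal Lu)\|_1\Big)-C\eta^2.$$
Since the two values agree, there are $u_\eta\in U$ with
$$\Big(\int_Qq(\mathcal Lu_\eta)^2-M\Big)+2\eta\|\mathcal S^*(q\mathcal Lu_\eta)\|_1\le C\eta^2.$$
A weak cluster point $u$ as $\eta\to0$ attains $M$ and satisfies $\mathcal S^*(q\mathcal Lu)=0$. Then $q\mathcal Lu=0$, which contradicts $M<0$.

*Case 2: $q>0$ on a set of positive measure.* Since $\mathcal S$ has dense range, $K:=\mathcal S^*q\mathcal S$ has a largest eigenvalue $\lambda>0$. Its eigenfunctions are bounded, by iteration of (F1). Let $e$ be one of them, and put $p:=\mathcal S^*(q\mathcal L1)$.

We claim that $pe\not\equiv0$. By (F2), $p\ne0$ a.e. on $\{q\ne0\}$. If $pe\equiv0$, then $e$ vanishes on this set. Applying (F2) to $\lambda e=\mathcal S^*(q\mathcal Se)$ shows that $q\mathcal Se$ vanishes there too. Thus $q\mathcal Se\equiv0$ and $e=0$, which proves the claim.

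Take $W=\{|w|\le\omega\}$ from Lemma 3.2, and let $U=\{|u|\le\eta\}$ and $M:=\max_W\langle Kw,w\rangle$. By the symmetry of $W$, the upper value of $F_0$ is at least $M-C\eta^2$. The controls $\pm\eta$ show that the lower value is at most
$$\max_W\big(\langle Kw,w\rangle-2\eta|\langle p,w\rangle|\big)+C\eta^2.$$
Letting $\eta\to0$ as in Case 1 produces a maximizer of $\langle Kw,w\rangle$ on $W$ that is orthogonal to $p$. This contradicts the choice of $\omega$. □

**3.4. Remark.** Open-loop relaxed controls, that is, Young measures, do not restore existence in these examples. The equation and the running costs in (c) are linear, so the relaxed payoff depends only on the barycenters. For open-loop play, [13, Remark 3.7] must therefore be understood in terms of probability measures on the sets of admissible *functions*.

## 4 Mixed Disturbances and the Upper Estimate

From now on $g=(y-y_d)^2$ with $y_d\in L^\infty(Q)$. A *mixed disturbance* is a Borel probability measure $\pi$ on $W_{ad}$. Write $J(u,\pi):=\int J(u,w)\,d\pi$ and $w_\pi:=\int w\,d\pi$, and define
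$$V:=\min_u\max_wJ(u,w),\qquad V_n:=\sup_{|\operatorname{supp}\pi|\le n}\min_uJ(u,\pi).$$
We call $\pi$ *optimal* if $\min_uJ(u,\pi)=V$. Since $J$ is convex in $u$, the minimax theorem [16] gives
$$V_n=\sup_{w^1,\dots,w^n}\min_u\max_iJ(u,w^i)\le V.$$
Thus $V_n$ is the best bound obtainable by replacing $W_{ad}$ with $n$ scenarios, however they are selected.

**4.1. Proposition.** *There are $\bar u\in U_{ad}$ and a nondecreasing family $w_s\in W_{ad}$, $0<s<1$, such that*
$$J(\bar u,w_s)=V\ \text{ for all }s,\qquad\int_0^1J(u,w_s)\,ds\ge V\ \text{ for all }u\in U_{ad}.$$

**Proof.** The function $J(u,\pi)$ is convex and lower semicontinuous in $u$, and affine and upper semicontinuous in $\pi$. Both variables range over compact convex sets. By [16] there is a saddle point $(\bar u,\bar\pi)$, and its value is $V$. The measure $\bar\pi$ is concentrated on the compact set $\mathcal M$ of maximizers of $J(\bar u,\cdot)$.

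For admissible $w,w'$ one has
$$J(\bar u,w\vee w')+J(\bar u,w\wedge w')-J(\bar u,w)-J(\bar u,w')=2\langle\mathcal S(w-w')^+,\mathcal S(w-w')^-\rangle.$$
By (F3), the right side is positive unless $w$ and $w'$ are comparable. Hence $\mathcal M$ is totally ordered, and $w\mapsto\int_Qw$ is an increasing homeomorphism of $\mathcal M$ onto a compact subset of $\mathbf R$. The quantile function of the image of $\bar\pi$ gives the required family. □

**4.2. Lemma.** *For $0<r\le1$ there is a subspace $Y_r\subset L^\infty(Q)$ with $\dim Y_r\le Cr^{-N-1}$ such that*
$$\inf_{P\in Y_r}\|\mathcal S^*\mathcal Lu-P\|_1\le Cr^{5/2}\|\mathcal Lu\|\quad\text{for all }u\in L^2(\Sigma). \tag{4.1}$$

**Proof.** By density we may take $u\in C_0^\infty(\Sigma)$. Put $y=\mathcal Lu$ and $p=\mathcal S^*y$, normalized so that $\|y\|=1$. Let $\Omega_\delta:=\{x\in\Omega\mid\rho(x)>\delta\}$ and $Q_\delta:=(0,T)\times\Omega_\delta$.

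We use the interior estimate
$$\|v\|_{H^{2,1}(Q_\delta)}\le C\big(\|\pm v_t+Av\|_{L^2(Q_{\delta/2})}+\delta^{-2}\|v\|_{L^2(Q_{\delta/2})}\big),$$
valid when $v(0)=0$ for the plus sign and $v(T)=0$ for the minus sign. It follows from Caccioppoli's inequality and the global $H^{2,1}$ estimate applied to a cutoff of $v$.

Apply it first to $y$. Then apply it to $Ap$, which vanishes at $t=T$, has $\|Ap\|\le C$, and solves the backward equation with source $Ay$. We find that $y$, $Ap$, and $p_t=Ap-y$ have $H^{2,1}(Q_\delta)$ norms at most $C\delta^{-2}$. Interior elliptic regularity gives, for each $t$,
$$\|p\|_{H^4(\Omega_\delta)}\le C\big(\|Ap\|_{H^2(\Omega_{\delta/2})}+\delta^{-2}\|p\|_{H^2(\Omega)}\big).$$
Therefore
$$\|p\|_{H^{2,1}(Q)}\le C,\qquad\|p_{tt}\|_{L^2(Q_\delta)}+\|\nabla^4p\|_{L^2(Q_\delta)}\le C\delta^{-2}. \tag{4.2}$$

By a grid of size $s$ we mean products of spatial cubes of side $s$ with the $\lceil T/s^2\rceil$ equal subintervals of $(0,T)$. On each cell, consider the $L^2$ projection $P$ of $p$ onto polynomials of degree less than $l$ in $t$ and less than $2l$ in $x$. The Poincaré inequalities give
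$$\|p-P\|\le Cs^{2l}\big(\|\partial_t^lp\|+\|\nabla^{2l}p\|\big),\qquad l=1,2, \tag{4.3}$$
with all norms taken over the cell.

Put $\delta_i:=2^{i+1}\sqrt N\,r$ for $i\ge0$. On the layer $\{\rho\le\delta_0\}$ use the grid of size $r$ and $l=1$, after extending $p$ boundedly to $H^{2,1}((0,T)\times\mathbf R^N)$. This takes $O(r^{-N-1})$ cells. The layer has measure $O(r)$, so the $L^1$ error there is $O(r^{5/2})$.

On each nonempty layer $\{\delta_i<\rho\le2\delta_i\}$ use $l=2$ and the grid of size $s_i:=2^{\vartheta i}r$, where $\vartheta=7/20$. The cells meeting this layer lie in $\{\delta_i/2<\rho<3\delta_i\}$. Their number is at most
$$C\delta_is_i^{-N-2}\le Cr^{-N-1}2^{(1-3\vartheta)i}.$$
By (4.2) and (4.3), the $L^1$ error on the layer is at most
$$C\delta_i^{1/2}s_i^4\delta_i^{-2}\le Cr^{5/2}2^{(4\vartheta-3/2)i}.$$
Both bounds are summable in $i$, since $1/3<\vartheta<3/8$. We take for $Y_r$ the span of the polynomials used above, restricted to the intersections of the cells with their layers. □

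**4.3. Theorem.** *Assume* (H1), (H2), (H4), *and let $g=(y-y_d)^2$. Then*
$$V-V_n\le C(d-c)^2n^{-2-5/(N+1)}\quad\text{for all }n\ge1,$$
*where $C$ depends only on $\Omega$, $A$, and $T$.*

**Proof.** For large $n$, put $k=\lfloor n/2\rfloor$ and choose $r\le Cn^{-1/(N+1)}$ with $\dim Y_r\le k$. For the finitely many remaining $n$, use $k=r=1$ and the space $\{0\}$, for which (4.1) also holds.

Take $\bar u$ and $w_s$ from Proposition 4.1, and split $(0,1)$ into $k$ equal intervals. Consider the indicators of these intervals and the functions $s\mapsto\langle P,w_s\rangle$, with $P$ in a basis of $Y_r$. There are at most $n$ of these functions, and the indicators sum to one. By Carathéodory's theorem, some probability measure on $(0,1)$ with at most $n$ atoms gives all of them the same integrals as Lebesgue measure.

Let $\pi$ be its image under $s\mapsto w_s$. Put $\bar w:=\int_0^1w_s\,ds$ and $\Delta:=w_\pi-\bar w$. Then $\Delta\perp Y_r$. Setting $w_0:=c$ and $w_1:=d$, monotonicity gives
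$$|\Delta|\le\frac1k\sum_{i=1}^k\big(w_{i/k}-w_{(i-1)/k}\big)=\frac{d-c}{k}.$$

Let $u\in U_{ad}$, $v:=\mathcal L(u-\bar u)$, and $H(u):=\int_\Sigma h(z,u)$. Since $\bar u$ minimizes $\int_0^1J(\cdot,w_s)\,ds$ and $H$ is convex,
$$2\langle y^0+\mathcal L\bar u+\mathcal S\bar w-y_d,v\rangle+H(u)-H(\bar u)\ge0.$$
Expand the square in $J(u,\pi)$ and use $J(\bar u,\pi)=V$. Together with (4.1), this yields
$$J(u,\pi)\ge V+2\langle\Delta,\mathcal S^*v\rangle+\|v\|^2\ge V-C\frac{d-c}{k}r^{5/2}\|v\|+\|v\|^2.$$
The right side is at least $V-C(d-c)^2k^{-2}r^5$, which proves the theorem. □

## 5 Oscillating Controls and the Lower Estimate

We begin with controls whose adjoint states have prescribed signs on many small cells near the boundary. The notation $\asymp$ means that the ratio is bounded above and below by positive constants.

**5.1. Lemma.** *For every sufficiently small $r$ there are disjoint sets*
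$$E_1,\dots,E_m\subset\{z\in Q\mid t\le T/2,\ r/C\le\rho(x)\le r\}$$
*of equal measure, with $m\asymp r^{-N-1}$ and $m|E_1|\asymp r$, that have the following property. For any signs $\sigma_i=\pm1$ there is $u\in C_0^\infty(\Sigma)$ such that, with $p:=\mathcal S^*\mathcal Lu$,*
$$\|u\|_\infty\le Cr^{-2},\qquad\|\mathcal Lu\|^2\le Cr^{-3}, \tag{5.1}$$
$$|p|\le C\min\{\rho/r,\ (r/\rho)^{N+3}\}\ \text{ in }Q, \tag{5.2}$$
$$\sigma_ip\ge1/4\ \text{ on }E_i. \tag{5.3}$$

**Proof.** Fix an integer $M\ge(N+3)/2$, and let $\eta\in(0,1/12)$ be chosen later. Take $\psi\in C_0^\infty(0,2)$ equal to $1$ on $[\eta^3,1]$ and orthogonal to the polynomials of degree less than $M$. We can keep $\|\psi\|_\infty$ bounded independently of $\eta$ by correcting the moments of a cutoff with fixed functions supported in $(3/2,2)$. Take also $\chi\in C_0^\infty(B_2(0))$ with $0\le\chi\le1$ and $\chi=1$ on $B_1(0)$.

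Let $\{\xi_l\}$ be a maximal $5r$-separated subset of $\Gamma$, with inward unit normals $\mathbf n_l$. Let $t_k=3kr^2$, where $k\ge1$ and $t_k+3r^2\le T/2$. For $i=(k,l)$ define
$$E_i:=(t_k,t_k+\eta^3r^2)\times B_{\eta r}(\xi_l+2\eta r\mathbf n_l).$$
For small $r$ one has $\eta r<\rho<3\eta r$ on $E_i$, and these sets have the stated number and measure. On $\Sigma$ put
$$v(t,x):=\sum_{k,l}\sigma_{kl}\,\psi\Big(\frac{t-t_k}{r^2}\Big)\chi\Big(\frac{x-\xi_l}{r}\Big),\qquad u:=v_t.$$
The summands have disjoint supports.

Let $y^+:=\mathcal Lv$, so that $\mathcal Lu=y_t^+$. Let $y^-$ solve $-y_t^-+Ay^-=0$ with boundary values $v$ and $y^-(T)=0$. Extend $y^+$ by zero to $t<0$ and $y^-$ by zero to $t>T$. Finally, put $y^T(t):=e^{-(T-t)A}y^+(T)$. Then
$$2p=y^-+y^T-y^+. \tag{5.4}$$
Indeed, the right side vanishes on $\Sigma$ and at $t=T$, and $-\partial_t+A$ maps it to $2y_t^+$.

By the maximum principle, $|y^\pm|\le C$ with $C$ independent of $\eta$. In the proofs of (5.1) and (5.2), the other constants may depend on $\eta$. From (F1) and (2.3) we get $|\mathcal Lu|\le C\min\{r^{-2},\rho^{-2}\}$, which gives (5.1).

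The moment conditions imply $v=\partial_t^M\tilde v$, where $\tilde v$ is smooth, supported in $0<t<T/2$, and $|\tilde v|\le Cr^{2M}$. Applying (2.3) to the solutions with boundary data $\tilde v$ gives $|y^\pm|\le C(r/\rho)^{2M}$. Moreover,
$$y^+(T)=(-A)^Me^{-TA/2}(\mathcal L\tilde v)(T/2),$$
so $\|y^T(t)\|_{C^1(\bar\Omega)}\le Cr^{2M}$ for $0\le t\le T$. This proves (5.2) where $\rho\ge r$.

After parabolic rescaling by $r$, the data $v$ have derivatives bounded independently of $r$. The Schauder estimates therefore give $|\nabla y^\pm|\le C/r$. Since $p=0$ on $\Sigma$, this proves (5.2) where $\rho\le r$.

It remains to prove (5.3). The data $v$ vanish for $t_k-r^2\le t\le t_k$, and they equal $\sigma_i$ on $[t_k+\eta^3r^2,t_k+r^2]\times(\Gamma\cap B_r(\xi_l))$. For $x$ in the spatial section of $E_i$, estimate (2.4) gives
$$|y^+(t_k,x)|\le C\eta,\qquad|y^-(t_k+\eta^3r^2,x)-\sigma_i|\le C\eta.$$
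By (2.3), both functions vary by at most $C(\eta r)^{-2}\eta^3r^2=C\eta$ over the time interval of $E_i$. These constants do not depend on $\eta$. Thus (5.4) yields $|2p-\sigma_i|\le C\eta+|y^T|$ on $E_i$. Fix $\eta$ small, and then take $r$ small enough to make the right side at most $1/2$. □

We now construct the example. Shifting and rescaling the variables, with the corresponding change of $y_d$, reduces matters to
$$y^0=0,\qquad[c,d]=[0,1],\qquad U_{ad}=\{|u|\le\nu\},\quad\nu>0.$$
Fix a ball $B_*$ with closure in $\Omega$, and let $R:=(0,T/2)\times B_*$. Let $\Lambda$ be a large number, chosen below, and put $r_j:=\Lambda^{-j}$ for $j\ge1$. Denote by $E_1^j,\dots,E_{m_j}^j$ the cells of Lemma 5.1 for $r=r_j$, and by $E^j$ their union.

For large $\Lambda$ the sets $R,E^1,E^2,\dots$ are disjoint. Let $O$ be the rest of $Q$, and define
$$\theta(z):=\begin{cases}2t/T&\text{on }R,\\ i/m_j&\text{on }E_i^j,\\ 0&\text{on }O,\end{cases}\qquad\quad w_s:=1_{\{\theta>s\}},\quad0\le s\le1.$$
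Thus $\int_0^1w_s\,ds=\theta$. With $\iota(z,z'):=1+\operatorname{sgn}(\theta(z')-\theta(z))$, the data of the example are
$$y_d:=\mathcal S\theta,\qquad h:=0,\qquad\varphi:=\beta w,\qquad\beta:=2\mathcal S^*\mathcal S\theta-1_O-\int_Q(\mathcal K\iota)(\cdot,z')\,dz'. \tag{5.5}$$
Both $y_d$ and $\beta$ are bounded, by (F1).

Introduce the nonnegative functional
$$D(w):=\int_Q\int_Q(\mathcal K\iota)(z,z')\,w(z)\big(1-w(z')\big)\,dz\,dz'+\int_Ow.$$
Since $\mathcal K$ is symmetric and $\iota(z,z')+\iota(z',z)=2$, the quadratic part of $D$ is $-\|\mathcal Sw\|^2$. Consequently
$$J(u,w)=\|\mathcal S\theta\|^2-D(w)+2\langle\mathcal S^*\mathcal Lu,w-\theta\rangle+\|\mathcal Lu\|^2. \tag{5.6}$$

If $w_s(z)=1$ and $w_s(z')=0$, then $\iota(z,z')=0$. Hence $D(w_s)=0$. Taking $u=0$ in (5.6) gives $V\le\|\mathcal S\theta\|^2$, and averaging (5.6) over the $w_s$ gives the reverse inequality. Thus $V=\|\mathcal S\theta\|^2$.

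The next lemma shows that a disturbance with small $D(w)$ is close to the chain $\{w_s\}$.

**5.2. Lemma.** *For $w\in W_{ad}$, put $s=s(w):=1-|R|^{-1}\int_Rw$. Then*
$$\int_{Q\setminus O}\rho\,|\theta-s|\,|w-w_s|+\int_O|w-w_s|\le CD(w),$$
*with $C$ independent of $\Lambda$.*

**Proof.** The integral over $O$ is a term of $D(w)$, because $w_s=0$ there. Let $\tilde w(\alpha)$ be the mean of $w(\alpha T/2,\cdot)$ over $B_*$. Then $0\le\tilde w\le1$ and $\int_0^1(1-\tilde w)=s$. For every $\alpha\in[0,1]$ it follows that
$$\int_\alpha^1(1-\tilde w)\ge s-\alpha,\qquad\int_0^\alpha\tilde w\ge\alpha-s.$$
Restrict the double integral in $D$ to $z\notin O$, $\theta(z)\le s$, and $z'\in R$. By (F3) and the first inequality,
$$CD(w)\ge\int_{\{\theta\le s\}\setminus O}\rho\,(s-\theta)\,w.$$
Restricting it instead to $\theta(z')>s$ and $z\in R$, the second inequality gives
$$CD(w)\ge\int_{\{\theta>s\}}\rho\,(\theta-s)(1-w).$$
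Adding these estimates proves the lemma. □

For a mixed disturbance $\pi$, measure the deviation of $s(w)$ from the uniform law by
$$\Delta(\alpha):=\pi\{w\mid s(w)<\alpha\}-\alpha,\qquad\varepsilon(\pi):=\int_0^1|\Delta(\alpha)|\,d\alpha.$$

**5.3. Proposition.** *If $\Lambda$ is large enough, there is $\kappa>0$ such that every mixed disturbance $\pi$ satisfies*
$$V-\min_uJ(u,\pi)\ge\kappa\,\varepsilon(\pi)^{2+5/(N+1)}.$$

**Proof.** We may assume $\varepsilon:=\varepsilon(\pi)>0$. Let $j$ be the least index with $r_j^{N+1}\le\varepsilon/\Lambda$, and put $r=r_j$. Since $\varepsilon\le1$,
$$\Lambda^{-N-2}\varepsilon\le r^{N+1}\le\varepsilon/\Lambda. \tag{5.7}$$
Choose signs with $\sigma_i\Delta(i/m_j)=|\Delta(i/m_j)|$, and take the corresponding $u$ and $p$ from Lemma 5.1. Until $\Lambda$ is fixed, all constants $C$ are independent of it.

*Step 1: contributions of the different scales.* Let $F\ge0$ be a function on $[0,1]$ of total variation at most $2$. Then
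$$\Big|\frac1m\sum_{i=1}^mF(i/m)-\int_0^1F\Big|\le\frac2m. \tag{5.8}$$
Together with (5.2), this gives
$$\int_{E^k}|p|F(\theta)\le Cr_k\min\Big\{\frac{r_k}r,\Big(\frac r{r_k}\Big)^{N+3}\Big\}\Big(\int_0^1F+r_k^{N+1}\Big).$$
Considering $k\ge j$ and $k<j$ separately, we obtain
$$\int_{E^k}|p|F(\theta)\le C\Lambda^{-|k-j|}\,r\Big(\int_0^1F+r^{N+1}\Big). \tag{5.9}$$
On $R$ the function $\theta$ is uniformly distributed and $|p|\le Cr^{N+3}$. Hence
$$\int_R|p|F(\theta)\le C\Lambda^{-1}r\int_0^1F. \tag{5.10}$$

*Step 2: the error along the chain.* We decompose
$$w_\pi-\theta=\Delta(\theta)+\int(w-w_{s(w)})\,d\pi. \tag{5.11}$$
The function $|\Delta|$ has variation at most $2$, and $\Delta(\theta)=0$ on $O$. By (5.3) and (5.8),
$$\int_{E^j}p\,\Delta(\theta)\ge\tfrac14|E^j|(\varepsilon-2/m_j).$$
Apply (5.9) for $k\ne j$ and (5.10), both with $F=|\Delta|$. In view of (5.7), we get
$$\langle p,\Delta(\theta)\rangle\ge(C^{-1}-C\Lambda^{-1})\,r\varepsilon. \tag{5.12}$$

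*Step 3: departures from the chain.* Fix $w$ and let $s=s(w)$. Apply (5.9) and (5.10) to the indicator of $\{\alpha\mid|\alpha-s|\le\varepsilon/\Lambda\}$. This shows that the integral of $|p|$ over $\{|\theta-s|\le\varepsilon/\Lambda\}\setminus O$ is at most $Cr\varepsilon/\Lambda$. On the rest of $Q$, use $|p|\le C\rho/r$ and Lemma 5.2. The result is
$$\int_Q|p|\,|w-w_s|\le C\frac{r\varepsilon}\Lambda+C\frac\Lambda{r\varepsilon}D(w). \tag{5.13}$$

*Step 4: the controller's response.* Now fix $\Lambda$ large, independently of $\pi$, and put $D(\pi):=\int D\,d\pi$. Relations (5.11)–(5.13) provide constants $\kappa_1,C_1>0$ such that
$$\langle p,w_\pi-\theta\rangle\ge2\kappa_1r\varepsilon-\frac{C_1}{r\varepsilon}D(\pi).$$
If $C_1D(\pi)\ge\kappa_1r^2\varepsilon^2$, then (5.6) and $r\le1$ give
$$J(0,\pi)\le V-(\kappa_1/C_1)\,r^5\varepsilon^2.$$

Otherwise $\langle p,w_\pi-\theta\rangle\ge\kappa_1r\varepsilon$. In this case use the control $\hat u:=-\kappa_2r^4\varepsilon\,u$, which is admissible by (5.1) if the constant $\kappa_2>0$ is small. From (5.6) and (5.1),
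$$J(\hat u,\pi)\le V-(2\kappa_1\kappa_2-C\kappa_2^2)\,r^5\varepsilon^2,$$
and the bracket is positive for small $\kappa_2$. In both cases the lower bound in (5.7) completes the proof. □

Combining the last two sections gives the exact order.

**5.4. Theorem.** *Let system* (2.1) *satisfy* (H1) *and* (H2), *with $c<d$ and $\mu<\nu$. There are $y_d,\beta\in L^\infty(Q)$ and constants $\kappa,C>0$ such that the game*
$$J(u,w)=\int_Q(y-y_d)^2+\int_Q\beta w$$
*satisfies*
$$\kappa\,n^{-2-5/(N+1)}\le V-V_n\le C\,n^{-2-5/(N+1)}\quad\text{for all }n\ge1.$$
*Its optimal mixed disturbance is unique and has no atoms.*

**Proof.** Take the data (5.5). The upper estimate is Theorem 4.3.

If $\pi$ is supported on at most $n$ points, then $[0,1]$ splits into at most $n+1$ intervals on whose interiors $\Delta$ is affine with slope $-1$. An interval of length $l$ contributes at least $l^2/4$ to $\int_0^1|\Delta|$. Hence $\varepsilon(\pi)\ge1/(4n+4)$, and Proposition 5.3 gives the lower estimate.

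Finally, let $\pi$ be optimal. Proposition 5.3 gives $\varepsilon(\pi)=0$, so $s(w)$ is uniformly distributed. Formula (5.6) with $u=0$ gives $D(w)=0$ for $\pi$-almost every $w$. By Lemma 5.2, each such $w$ equals $w_{s(w)}$ outside $\{\theta=s(w)\}$. This level set is null for all but countably many values of $s(w)$. Thus $\pi$ is the image of Lebesgue measure under the injective map $s\mapsto w_s$. □

**5.5. Remark.** In the example, any method that certifies $V$ from below to accuracy $\delta$ by a finite list of disturbances needs at least a constant multiple of $\delta^{-(N+1)/(2N+7)}$ of them. By Theorem 4.3, a list of this order suffices for every tracking problem considered here.

A control cost does not make a finite list exact. If $h=\alpha u^2$, $\alpha>0$, is added to the normalized example, then $V$ is unchanged, and Step 4 with $\hat u=-\kappa_2r^5\varepsilon u$ gives $V-V_n\ge\kappa n^{-2-6/(N+1)}$. We do not prove a matching upper estimate for this variant.
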